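\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\Loss}{\mathcal{L}}
\newcommand{\M}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\State}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{Minimax Model Learning without Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a version of Minimax Model Learning (MML) whose off-policy evaluation guarantee needs no realizability assumption. It tests each candidate against a few smoothed functions built from the other candidates, yet competes with the MML loss of the best candidate taken over \emph{all} bounded value functions. The approximation factor is $2\gamma$ for estimating the value, $1+2\gamma$ for selecting a model, and $3$ for selecting a model that serves every reward. We prove that each constant is optimal for every discount factor $\gamma$. With $N$ candidates and coverage $C$, the statistical error is of order $\sqrt{C\log(N\log n)/((1-\gamma)^3n)}$. The tabular minimax dependence on horizon and coverage therefore requires neither a value function class nor a correct model. We extend the result to off-policy optimization under single-policy coverage.
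\end{abstract}

\section{Introduction}

We consider how to evaluate a policy $\pi$, and how to choose a simulator for it, from $n$ transitions logged in an unknown environment $P^\ast$. \citet{mml} proposed Minimax Model Learning (MML) for this task. MML takes classes $\M,\W,\V$ of models, weights and value functions, and minimizes over $P\in\M$ the largest absolute value of
\[
\Loss(w,V,P)=E\big[w(s,a)\big(E_{\tilde s\sim P(\cdot|s,a)}[V(\tilde s)]-V(s')\big)\big].
\]
Their main result (Theorem 3.1 there) bounds the error in the return $J$:
\begin{equation}\label{eq:mml}
|J(\pi,\widehat P_{\mathrm{MML}})-J(\pi,P^\ast)|\le\gamma\min_{P\in\M}\max_{w\in\W,V\in\V}|\Loss(w,V,P)|.
\end{equation}
Its hypothesis requires that $\W$ contain the true density ratio or that $\V$ contain the true value function. Neither condition can be checked. Letting $\V$ be all bounded functions satisfies the second, but the loss then cannot be estimated in a large state space.

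Later work has addressed parts of this difficulty. \citet{dong} replace the maximum over $\W$ by the model's own occupancy, but still need a class that approximates the true value function. \citet{fore} and \citet{pbv} dispense with the value class altogether, and prove oracle inequalities for the density ratio by means of a Kullback--Leibler (KL) contraction. Approximating the ratio is thus known to be sufficient. This leads us to ask: \textit{``If nothing is realizable, exactly how much accuracy must be lost, and how much data is needed?''}

We give a procedure with no tuning parameters that: (1) attains the optimal approximation factor relative to the MML loss over all bounded value functions; (2) attains at the same time the minimax dependence on horizon, coverage and sample size; and (3) is automatically pessimistic, so that it can be used for policy optimization. To our knowledge, the constants in (1) were not known, and the rate in (2) was not known without a value function class or a correct model class.

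\section{Preliminaries}

We work with a discounted MDP on measurable spaces $\State$ and $\mathcal A$, and write $x=(s,a)\in\X=\State\times\mathcal A$. The discount is $\gamma\in(0,1)$ and the horizon is $H=1/(1-\gamma)$. The initial distribution $d_0$ and the mean reward $r:\X\to[0,1]$ are known. For $f:\X\to\mathbb R$ let $f(s,\pi)=E_{a\sim\pi(\cdot|s)}[f(s,a)]$, and put $r_0=E_{s\sim d_0}[r(s,\pi)]$.

For a transition kernel $P$, let $d^P_\pi=\sum_{t\ge0}\gamma^t\,\mathrm{Law}(x_t)$ be the occupancy of $\pi$, and let $V^P_\pi$ be its value function. As in \citet{mml}, the occupancy has mass $H$, so that
\[
J(\pi,P)=\int r\,\mathrm dd^P_\pi\in[r_0,r_0+\gamma H].
\]
When $\pi$ is fixed we write $d^\ast=d^{P^\ast}_\pi$. The total variation norm of a signed measure is $\|\cdot\|_1$.

The data are $n$ independent pairs $(x_i,s_i')$ with $x_i\sim\mu$ and $s_i'\sim P^\ast(\cdot|x_i)$, where $\mu$ is an arbitrary distribution. We write $E$ for the expectation over one pair and $E_n$ for the sample average. When it exists, $w^P_\pi$ is the density of $d^P_\pi$ with respect to $\mu$. It has mean $H$, so a concentrability coefficient $C$ corresponds to $\|w^P_\pi\|_\infty=CH$.

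Throughout, $\M$ is a finite class of models and $\W$ is a finite class of bounded nonnegative functions on $\X$. Section~\ref{sec:infinite} covers infinite classes. Knowledge of $\mu$ is needed only to form $w^P_\pi$ from a model.

\textbf{Note.} Proofs omitted from the main text are given in full in the Appendix.

\section{Realizability-Free MML for Off-Policy Evaluation (OPE)}

\subsection{Natural Derivation}

\textbf{OPE Decision Problem.} We consider three goals of increasing strength: a number close to $J(\pi,P^\ast)$, a model whose return is close to $J(\pi,P^\ast)$, and a model or weight whose occupancy is close to $d^\ast$. The last evaluates $\pi$ for all rewards at once.

\textbf{Misspecification.} We use the flow loss of \citet{liu18} and \citet{mwl},
\[
\Lambda(w,f)=E_{s\sim d_0}[f(s,\pi)]+E\big[w(x)\big(\gamma f(s',\pi)-f(x)\big)\big].
\]
Let $Q_g:\X\to[0,H]$ be the true action-value function of $\pi$ for a reward $g:\X\to[0,1]$. The Bellman equation gives
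\begin{equation}\label{eq:identity}
\int g\,\mathrm dd^\ast-E[wg]=\Lambda(w,Q_g).
\end{equation}
Since we assume nothing about $Q_g$, we measure a weight against all bounded functions.

\begin{defn}[Misspecification]
For a weight $w$, let
\[
\eps^\pm(w)=\sup_{f:\X\to[0,H]}\pm\Lambda(w,f),\qquad \eps(w)=\tfrac12\big(\eps^+(w)+\eps^-(w)\big).
\]
Let $h(w)$ be the Hellinger distance from $w\mu$ to $d^\ast$, so that $h(w)^2=\int(\sqrt{\mathrm d(w\mu)}-\sqrt{\mathrm dd^\ast})^2$. Put
\[
\xi(w)=\min\{\eps(w),\,36Hh(w)\}.
\]
\end{defn}

Note that $\Lambda(w,H)=H-E[w]$. If $E[w]=H$, replacing $f$ by $H-f$ shows that $\eps^+(w)=\eps^-(w)$. For a model, the flow equation of $d^P_\pi$ gives $\Lambda(w^P_\pi,f)=-\gamma\Loss(w^P_\pi,f(\cdot,\pi),P)$. Hence
\begin{equation}\label{eq:epsmodel}
\eps(w^P_\pi)=\gamma\sup_{V:\State\to[0,H]}|\Loss(w^P_\pi,V,P)|.
\end{equation}
This is the quantity in \eqref{eq:mml} with $\V$ unrestricted and with only the model's own weight.

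\textbf{Derivation.} We do not attempt to estimate $\eps(w)$. It is enough to expose one member of every pair of candidates that disagree. For $f=H\mathbf 1\{w>v\}$, checking the two cases gives the pointwise inequality
\begin{equation}\label{eq:hard}
(w(x)-v(x))\big(f(x)-\gamma f(s',\pi)\big)\ge(w(x)-v(x))_+ .
\end{equation}
Therefore $E(w-v)_+\le\Lambda(v,f)-\Lambda(w,f)$. This is a Scheff\'e test for flows. It can jump by $H$ on every transition, however, and so its sampling error can be of order $H^2\sqrt{C/n}$.

We smooth the test so that \eqref{eq:hard} gains a surplus which pays for its own variance. The surplus will be a multiple of
\[
G(w,f)=\frac{\gamma}{2H}\,E\big[w(x)\big(f(s',\pi)-f(x)\big)^2\big].
\]
Write $\Lambda_n$ and $G_n$ for $\Lambda$ and $G$ with $E_n$ in place of $E$.

\begin{defn}[Smoothed tests]
For $\eta\in(0,1]$ and weights $w,v$, let $t=\min\{1,(w-v)/(2\eta w)\}$ where $w>v$, and let $t=0$ elsewhere. Define
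\[
p^\eta_{w,v}=H(t-\eta t^2),\qquad q^\eta_{w,v}=Ht .
\]
Both functions take values in $[0,H]$.
\end{defn}

\begin{lem}[Comparison inequality]\label{lem:key}
Let $p=p^\eta_{w,v}$ and $q=q^\eta_{w,v}$. On every dataset,
\[
E_n\big((1-\eta)w-v\big)_+\le\big[-\Lambda_n(w,p)-\eta G_n(w,p)\big]+\big[\Lambda_n(v,q)-\eta G_n(v,q)\big].
\]
\end{lem}

Smoothing costs about $H\eta$ on the left. In return, the penalties reduce the upward fluctuations on the right to about $H\|w\|_\infty/(\eta n)$. We let each candidate choose its own balance from the grid $\Gamma=\{2^{-j}:j=0,1,\dots,\lfloor\log_2n\rfloor\}$.

\begin{defn}[Realizability-free MML]\label{def:est}
For $w\in\W$ let
\[
\F^-_w=\{p^\eta_{w,v}:v\in\W,\eta\in\Gamma\},\qquad \F^+_w=\{q^\eta_{v,w}:v\in\W,\eta\in\Gamma\},
\]
and define
\[
M^\pm(w)=\min_{\eta\in\Gamma}\max_{f\in\F^\pm_w}\big\{\pm\Lambda_n(w,f)-\eta G_n(w,f)+H\eta\big\},\qquad
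k(w)=\min\{H,\,E_n[w(x)r(s',\pi)]\}.
\]
The outputs are
\[
\widehat J=r_0+\gamma\max_{w\in\W}\big(k(w)-M^-(w)\big)_+,\quad
\widehat P\in\arg\min_{P\in\M}|J(\pi,P)-\widehat J|,\quad
\widehat w\in\arg\min_{w\in\W}M^+(w).
\]
\end{defn}

\begin{thm}[OPE without realizability]\label{thm:ope}
Let $\delta\in(0,1)$, $\iota=\log(6|\W||\Gamma|/\delta)$, and
\[
\zeta(w)=H\sqrt{\max\{1,\|w\|_\infty\}\,\iota/n}.
\]
For every $P^\ast$ and $\mu$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For any $\W$,
\[
|\widehat J-J(\pi,P^\ast)|\le\min_{w\in\W}\big\{2\gamma\,\xi(w)+50\gamma\,\zeta(w)\big\}.
\]
\item[(b)] If $\W=\{w^P_\pi:P\in\M\}$, then
\[
|J(\pi,\widehat P)-J(\pi,P^\ast)|\le\min_{P\in\M}\big\{(1+2\gamma)\,\eps(w^P_\pi)+100\gamma\,\zeta(w^P_\pi)\big\}.
\]
\item[(c)] If every $w\in\W$ has mean $H$, as is the case in (b), then
\[
\tfrac12\|\widehat w\mu-d^\ast\|_1\le\min_{w\in\W}\big\{3\,\xi(w)+90\,\zeta(w)\big\}.
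\]
\end{enumerate}
\end{thm}

\begin{rem}
If $\|w\|_\infty=CH$, then $\zeta(w)=\sqrt{CH^3\iota/n}$. Only the coverage of the best candidate enters. The true ratio need not be bounded, or even exist.
\end{rem}

\begin{rem}\label{rem:grid}
The grid contributes $\log\log n$ to $\iota$. If a common bound $B\ge1$ on $\W$ is known, one may take $\iota=\log(6|\W|/\delta)$ and the one-point grid $\Gamma=\{\min(1,\sqrt{B\iota/n})\}$. The same proof gives the theorem with $\eps$ in place of $\xi$ and $B$ in place of $\|w\|_\infty$.
\end{rem}

\subsection{Interpretation and Verifiability}

Theorem~\ref{thm:ope} has no hypothesis on $P^\ast$ to verify. By \eqref{eq:epsmodel}, a model is charged only for errors on its own trajectories, and errors at different state-action pairs may cancel. In particular,
\[
\eps(w^P_\pi)\le\gamma H\int\mathrm{TV}\big(P(\cdot|x),P^\ast(\cdot|x)\big)\,\mathrm dd^P_\pi(x),
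\]
and no concentrability coefficient multiplies this term.

The hypothesis of \eqref{eq:mml} implies one of two situations. Either $w^{P^\ast}_\pi\in\W$, or else $V^{P^\ast}_\pi\in\V$ and $w^P_\pi\in\W$ for all $P\in\M$. We treat the second in Section~\ref{sec:prior}. In the first, the approximation term disappears.

\begin{cor}\label{cor:real}
If $w^{P^\ast}_\pi\in\W$ and $\|w^{P^\ast}_\pi\|_\infty\le CH$, then with probability at least $1-\delta$,
\begin{align*}
|\widehat J-J(\pi,P^\ast)|&\le50\gamma\sqrt{CH^3\iota/n},\\
|J(\pi,\widehat P)-J(\pi,P^\ast)|&\le\min_{P\in\M}|J(\pi,P)-J(\pi,P^\ast)|+100\gamma\sqrt{CH^3\iota/n}.
\end{align*}
\end{cor}

The minimum here is at most the error of $\widehat P_{\mathrm{MML}}$, and hence at most the right side of \eqref{eq:mml} whenever that bound applies. The statistical term also improves. It contains $CH^2/\sqrt n$ in \citet[Appendix B.2]{mml} and $\sqrt CH^2/\sqrt n$ in \citet{dong}.

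\subsection{Comparison to Model-Free OPE}

Minimax weight learning and the minimax value interval need a discriminator class that captures the true value function \citep{mwl,mvi}. \citet{uehara21} obtain fast rates and efficiency under realizability and completeness conditions.

The closest results are from 2026, and the discovery that ratio realizability alone suffices is due to \citet{fore}. Their method, FORE, assumes a positive true ratio and a convex class of bounded log-ratios. Its population KL error is asymptotically at most $C_{\mathrm{app}}H\eps_{\mathrm{KL}}$. Here $\eps_{\mathrm{KL}}$ is the best KL error among normalized candidates, and $C_{\mathrm{app}}$ depends on the bound on the log-ratios. Pinsker's inequality turns this into a value error of order $H\sqrt{C_{\mathrm{app}}H\eps_{\mathrm{KL}}}$.

Squared Hellinger distance is at most KL divergence, so our approximation term is at most $72H\sqrt{H\eps_{\mathrm{KL}}}$. We thus recover that bound with an absolute constant, and without convexity, positivity or bounded log-ratios. Our term can also be much smaller. If a candidate misplaces mass $\alpha$ onto states that $\pi$ never visits, its KL divergence from the truth is infinite, while $\eps(w)\le2H\alpha$.

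\citet{pbv} select among finitely many ratios by a penalized pairwise tournament, which is also the form of Definition~\ref{def:est}. Their critics are $\log(w/v)$, which requires a common support, and their penalty is the squared Hellinger distance between $w$ and $v$. Our tests stay in $[0,H]$, which yields the exact constants. Our penalty measures the change of a test along a transition, which yields the rate $H^{3/2}$.

These two papers also do things that we do not. They work with KL-type errors of the ratio, which are stronger than evaluation requires. FORE runs on standard supervised learners, and \citet{pbv} allow Markov-dependent data.

\subsection{The Price of Misspecification}

None of the three constants can be lowered, even with two models, known $\mu$ and constant coverage.

\begin{thm}[Optimal constants]\label{thm:lower}
Fix $\gamma\in(0,1)$ and $\beta>0$. There is $\eps_0>0$ such that the following holds for every $n$. There exist a finite state space, a known $\mu$, a class $\M$ of two models, and a family of environments. All their density ratios are at most $8H$, every environment has $\min_{P\in\M}\eps(w^P_\pi)\le\eps_0$, and:
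\begin{enumerate}
\item[(a)] Every estimator $\widetilde J$ has, in some environment and with probability at least $0.49$,
\[
|\widetilde J-J(\pi,P^\ast)|\ge(2\gamma-\beta)\eps_0 .
\]
\item[(b)] Every selection rule $\widetilde P\in\M$ has, in some environment and with probability at least $0.49$,
\[
|J(\pi,\widetilde P)-J(\pi,P^\ast)|\ge(1+2\gamma-\beta)\eps_0
\quad\text{and}\quad
\tfrac12\|d^{\widetilde P}_\pi-d^\ast\|_1\ge(3-\beta)\eps_0 .
\]
\end{enumerate}
\end{thm}

Since $\eps_0$ does not depend on $n$, no vanishing statistical term that is independent of $|\State|$ can make up for a smaller constant. In particular, the factor $1$ in the population bound \eqref{eq:mml} cannot be reached from samples when $\V$ is unrestricted. The remaining terms have the right order.

\begin{prop}[Optimal rates]\label{prop:rates}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $n$ and $h_0\in(0,1]$ there are two weights, bounded by $8H$, and a family of environments with $\min_wh(w)\le h_0$. Every value estimator errs by at least $\gamma^2Hh_0/4$ with probability at least $0.49$ in one of them.
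\item[(b)] Let $B\ge2H$, let $\ell\ge1$ be an integer, and let $n\ge B\ell$. There are a known $\mu$ and a class $\M$ of $2^\ell$ models with ratios at most $B$ such that every occupancy estimator $\widetilde d$ satisfies
\[
\tfrac12\|\widetilde d-d^\ast\|_1\ge\tfrac1{46}\gamma H\sqrt{B\ell/n}
\]
with probability at least $1/7$ for some $P^\ast\in\M$. For $\ell=1$, every value estimator errs by at least $\frac16\gamma H\sqrt{B/n}$ with probability at least $1/4$ for some $P^\ast\in\M$.
\end{enumerate}
\end{prop}

With Remark~\ref{rem:grid}, the statistical term in Theorem~\ref{thm:ope}(c) is therefore optimal up to an absolute constant, for $\gamma\ge1/2$ and fixed $\delta<1/7$. The one in Theorem~\ref{thm:ope}(a) is optimal up to the logarithm.

\section{Off-Policy Optimization (OPO)}

\subsection{Natural Derivation}

\textbf{OPO Decision Problem.} Given a finite policy class $\Pi$ and a level $B\ge1$, we want to compete with every $\pi\in\Pi$ that is \emph{covered}, meaning that $d^{P^\ast}_\pi\le B\mu$. The other policies may leave the support of the data.

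\textbf{Derivation.} Give each $\pi$ a class $\W_\pi$ of at most $N$ weights with values in $[0,B]$. Compute $\widehat J(\pi)$ by Definition~\ref{def:est}, and return $\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat J(\pi)$.

Every test in $\F^+_w$ vanishes on $\{w=B\}$, because no competitor can exceed $w$ there. A weight is thus never blamed for dropping flow that the data cannot support. Let $\eps^+_B(w)$ be the supremum of $\Lambda(w,f)$ over those $f:\X\to[0,H]$ that vanish on $\{w=B\}$. With $\Lambda$ computed for $\pi$, put
\[
\eps_B(\pi)=\min_{w\in\W_\pi}\tfrac12\big(\eps^-(w)+\eps^+_B(w)\big).
\]

\begin{thm}[OPO without realizability]\label{thm:opo}
Let $\iota=\log(6N|\Pi||\Gamma|/\delta)$. With probability at least $1-\delta$, every covered $\pi\in\Pi$ satisfies
\[
J(\pi,P^\ast)-J(\widehat\pi,P^\ast)\le2\gamma\,\eps_B(\pi)+2\gamma\,\eps_B(\widehat\pi)+100\gamma H\sqrt{B\iota/n}.
\]
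The approximation term is at most $4\gamma\max_{\pi'\in\Pi}\eps_B(\pi')$. The constant $4\gamma$ is optimal among rules that select from $\Pi$, in the sense of Theorem~\ref{thm:lower}.
\end{thm}

\subsection{Interpretation and Verifiability}

When $\mu$ is known, models supply suitable weights through the recursive clipping of \citet{forc}.

\begin{prop}[Weights from models]\label{prop:clip}
From $P,\pi,\mu$ and $B$ one can construct $w^{P,B}_\pi:\X\to[0,B]$ such that the choice $\W_\pi=\{w^{P,B}_\pi:P\in\M\}$ gives, for every $P^\ast$,
\[
\eps_B(\pi)\le\gamma\min_{P\in\M}\sup_{V:\State\to[0,H]}|\Loss(w^{P,B}_\pi,V,P)|.
\]
\end{prop}

Each policy may use a different model, and that model must be accurate only on the covered part of the policy's flow. If $P^\ast\in\M$, then $\eps_B\equiv0$.

\subsection{Comparison to Model-Based OPO}

Theorem 4.1 of \citet{mml} uses one model for all policies, and needs a density ratio for the optimal policy of every model. \citet{dong} introduced the use of a separate model for each policy. Their bound pays for the error of a value class on $V^{P^\ast}_{\widehat\pi}$. Ours pays instead for the model error along $\widehat\pi$, and its statistical term is smaller by a factor $\sqrt H$. Likelihood methods handle single-policy coverage \citep{cppo}, with sharp horizon dependence in episodic problems \citep{wang}, under the assumption $P^\ast\in\M$.

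\section{Scenarios \& Considerations}

\subsection{Prior Knowledge of the Value Function}\label{sec:prior}

If the true value function is known to be regular, it is wasteful to measure a model against all bounded functions. Convex prior knowledge can be used at no cost in the size of $\V$.

\begin{prop}[Restricted value classes]\label{prop:prior}
Let $\K_1,\dots,\K_N$ be convex sets of kernels whose union contains $P^\ast$. For each $j$, let $\V_j$ be a convex, sup-norm compact set of functions $\State\to[0,H]$ that contains $V^{P'}_\pi$ for all $P'\in\K_j$. Suppose that the ratios $w^P_\pi$, $P\in\M$, are known and at most $B$. Put
\[
b=\gamma\min_{P\in\M}\max_{V\in\V_1\cup\dots\cup\V_N}|\Loss(w^P_\pi,V,P)|,\qquad\iota=\log(4N|\M|^2/\delta).
\]
Then some estimator has error at most $2b+2\gamma\sqrt{BH^3\iota/n}$ with probability at least $1-\delta$. If every $\V_j$ is a singleton, $2b$ can be replaced by $b$.
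\end{prop}

A finite class containing $V^{P^\ast}_\pi$ is the singleton case, because $\{P':V^{P'}_\pi=V\}$ is convex. Then $b$ is at most the right side of \eqref{eq:mml}, and the estimator is essentially the interval midpoint of \citet{mvi}. What is new is that each $\V_j$ may be arbitrarily rich.

For example, let $\State$ be a compact metric space. Suppose that $r(\cdot,\pi)$ is $1$-Lipschitz, and that the next-state law under $\pi$ is $1$-Lipschitz in the Wasserstein distance $W_1$. Such kernels form a convex set, and their value functions are $H$-Lipschitz. So $b$ is at most $\gamma H$ times the $W_1$ distance between the images of $d^P_\pi$ under $P$ and under $P^\ast$. The statistical term does not depend on the dimension of $\State$.

\subsection{Infinite Classes}\label{sec:infinite}

The triangle inequality gives
\[
|\eps(w)-\eps(v)|\le H\,E|w-v|,\qquad |h(w)-h(v)|^2\le E(\sqrt w-\sqrt v)^2 .
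\]
Theorem~\ref{thm:ope} can therefore be applied to a fixed finite $\alpha$-net of an infinite class, in either distance. The corresponding approximation term grows by $O(H\alpha)$, and $|\W|$ becomes the size of the net.

\section{Other Related Work}

\textbf{Hypothesis Selection and Robust Testing.} Pairwise tests of the form $\mathbf 1\{w>v\}$ come from minimum-distance density estimation \citep{yatracos,dl}. There the optimal factor is $3$ for proper and $2$ for improper learning \citep{bkm}. Bounded transforms of a likelihood ratio underlie the tests of \citet{huber} and $\rho$-estimation \citep{rho}. Using a minimax theorem to handle a convex family with a single test is also classical; see \citet{jn}. Lemma~\ref{lem:key} adapts such tests to flows, where the target distribution is never sampled.

\textbf{Selection and Hardness in Batch RL.} Pairwise tournaments for value functions appear in \citet{bvft} and \citet{liu25}. \citet{slope} tune OPE estimators by intersecting intervals. \citet{ajs} study optimal approximation factors for linear value estimation, and \citet{dbr} avoid amplifying uniform misspecification by concentrability. The $H^3$ sample complexity is minimax for tabular problems \citep{azar,li}, and Proposition~\ref{prop:rates}(b) is a standard argument of that kind. The planted subsets in Theorem~\ref{thm:lower} follow an idea of \citet{foster}.

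\section{Discussion and Future Work}

The realizability assumption of MML can be removed. The cost is a constant factor in the approximation error, which we have determined exactly, and there is no cost in horizon or coverage.

Several questions remain. We have shown that $\log|\W|$ is necessary for estimating the occupancy, but not for estimating a single return. Proposition~\ref{prop:prior} has an extra factor $\sqrt H$ in its statistical term compared with Theorem~\ref{thm:ope}. Our lower bounds use independent transitions from a freely chosen $\mu$, and whole trajectories might permit smaller constants. Finally, the procedure enumerates pairs of candidates, and a version that needs only an optimization oracle would be useful.

\appendix

\section{Glossary of Terms}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$H$, $\mu$, $d^\ast$ & Horizon, data distribution, true occupancy (mass $H$)\\
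$\Lambda$, $G$ & Flow loss and variation penalty\\
$\eps$, $h$, $\xi$ & Flow misspecification, Hellinger distance, and $\min\{\eps,36Hh\}$\\
$M^\pm$ & Penalized empirical scores\\
$\Delta f$ & The increment $f(s',\pi)-f(x)$\\
$r'$ & The next-step reward $r(s',\pi)$\\
$K^\ast$, $\widehat K$ & $(J(\pi,P^\ast)-r_0)/\gamma$ and $(\widehat J-r_0)/\gamma$\\
\bottomrule
\end{tabular}
\end{center}

\section{OPE}

We first prove the deterministic comparison, then the sampling bounds, and then the main result and the lower bounds.

\subsection{The Comparison Inequality}

\begin{proof}[Proof for Lemma~\ref{lem:key}]
Fix $x$, and write $a=w(x)$, $b=v(x)$ and $\varphi(u)=(a-b)u-\eta au^2$. By its definition, $t(x)$ maximizes $\varphi$ on $[0,1]$. Comparing with $u=0$ and $u=1$ gives
\begin{equation}\label{eq:phi1}
\varphi(t(x))\ge\big((1-\eta)a-b\big)_+ .
\end{equation}
We also claim that for $u\in[0,1]$,
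\begin{equation}\label{eq:phi2}
\varphi(t(x))-\varphi(u)\ge\eta\max\{a,b\}\,(u-t(x))^2 .
\end{equation}
If $a>b$, expand the quadratic $\varphi$ at $t(x)$ and use the optimality condition $\varphi'(t(x))(u-t(x))\le0$. If $a\le b$, then $t(x)=0$ and the left side is $(b-a)u+\eta au^2\ge\eta bu^2$.

For every $y\in\X$ we have $ap(y)-bq(y)=H\varphi(t(y))$. Since $H=1+\gamma H$, every $x'\in\X$ satisfies
\begin{align*}
&a\big(p(x)-\gamma p(x')\big)-b\big(q(x)-\gamma q(x')\big)\\
&\qquad=\varphi(t(x))+\gamma H\big[\varphi(t(x))-\varphi(t(x'))\big]\\
&\qquad\ge\big((1-\eta)a-b\big)_++\tfrac12\gamma H\eta(a+b)\big(t(x')-t(x)\big)^2\\
&\qquad\ge\big((1-\eta)a-b\big)_++\frac{\gamma\eta}{2H}\Big[a\big(p(x')-p(x)\big)^2+b\big(q(x')-q(x)\big)^2\Big].
\end{align*}
The first inequality uses \eqref{eq:phi1} and \eqref{eq:phi2}. The second holds because $u\mapsto u-\eta u^2$ is $1$-Lipschitz on $[0,1]$.

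Take $x=x_i$ and $x'=(s_i',a')$. Average over $a'\sim\pi(\cdot|s_i')$, apply Jensen's inequality to the squares, and average over $i$. The result is
\[
\Lambda_n(v,q)-\Lambda_n(w,p)-E_{s\sim d_0}[(q-p)(s,\pi)]\ge E_n\big((1-\eta)w-v\big)_++\eta G_n(w,p)+\eta G_n(v,q).
\]
Since $q\ge p$, the lemma follows.
\end{proof}

\begin{lem}[Consistency of the scores]\label{lem:sandwich}
On every dataset, for all $w,v\in\W$ there is $\bar\eta\in\Gamma$ with
\begin{equation}\label{eq:pair}
E_n\big((1-\bar\eta)w-v\big)_++H\bar\eta\le M^-(w)+M^+(v).
\end{equation}
Moreover, $\widehat K\in[0,H]$, and every $w\in\W$ satisfies
\begin{equation}\label{eq:sandwich}
k(w)-M^-(w)\le\widehat K\le k(w)+M^+(w).
\end{equation}
\end{lem}

\begin{proof}
Let $\eta_1,\eta_2$ attain the minima defining $M^-(w)$ and $M^+(v)$, and let $\bar\eta=\max\{\eta_1,\eta_2\}$. Take $p=p^{\bar\eta}_{w,v}\in\F^-_w$ and $q=q^{\bar\eta}_{w,v}\in\F^+_v$. Since $G_n\ge0$,
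\[
M^-(w)+M^+(v)\ge H(\eta_1+\eta_2)+\big[-\Lambda_n(w,p)-\bar\eta G_n(w,p)\big]+\big[\Lambda_n(v,q)-\bar\eta G_n(v,q)\big].
\]
Lemma~\ref{lem:key} now gives \eqref{eq:pair}.

Let $Z=E_n((1-\bar\eta)w-v)_+$. As $r'\in[0,1]$,
\[
(1-\bar\eta)k(w)\le\min\{H,\,E_n[vr']+Z\}\le k(v)+Z .
\]
Hence $k(w)\le k(v)+Z+H\bar\eta$, and so $k(w)-M^-(w)\le k(v)+M^+(v)$ for all $w,v$. Each $\F^\pm_w$ contains the zero function (take $v=w$), so $M^\pm\ge0$. The claims about $\widehat K=\max_w(k(w)-M^-(w))_+$ follow.
\end{proof}

\subsection{Sample Complexity}

Let $T$ be a function of one transition with $|T|\le1/\lambda$. The bound $e^y\le1+y+y^2$ for $|y|\le1$ and Markov's inequality show that, with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:bern}
E_nT\le ET+\lambda ET^2+\frac{\iota}{\lambda n}.
\end{equation}

\begin{lem}[Concentration]\label{lem:conc}
Let $0\le w\le B$, $E[w]\le2H$ and $\sqrt{B\iota/n}\le\eta\le1$.
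\begin{enumerate}
\item[(i)] For fixed $f:\X\to[0,H]$ and $\sigma\in\{\pm1\}$, with probability at least $1-e^{-\iota}$,
\[
\sigma\Lambda_n(w,f)-\eta G_n(w,f)\le\sigma\Lambda(w,f)-\tfrac\eta2G(w,f)+19H\eta .
\]
\item[(ii)] For fixed $u$ with $|u(x,s')|\le w(x)$, we have $|E_nu-Eu|\le3H\eta$ with probability at least $1-2e^{-\iota}$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), note that $\gamma f(s',\pi)-f(x)=\gamma\Delta f-f(x)/H$. Apart from a deterministic term, the left side is $E_nT$ with
\[
T=\sigma w(\gamma\Delta f-f/H)-\frac{\gamma\eta}{2H}w(\Delta f)^2 .
\]
Since $|\Delta f|\le H$, we have $|T|\le w(\frac32\gamma|\Delta f|+1)\le\frac32BH$. It follows that
\[
ET^2\le B\,E\big[w\big(\tfrac92\gamma(\Delta f)^2+2\big)\big]\le BH\big(9G(w,f)+4\big).
\]
Apply \eqref{eq:bern} with $\lambda=\eta/(18BH)$. Then $\lambda ET^2\le\frac\eta2G(w,f)+\eta$ and $\iota/(\lambda n)\le18H\eta$.

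For (ii), apply \eqref{eq:bern} to $\pm u$ with $\lambda=\eta/B$, using $Eu^2\le2BH$.
\end{proof}

\begin{lem}[Hellinger misspecification]\label{lem:hell}
If $h=h(w)\le\eta\le1$, then $\|w\mu-d^\ast\|_1\le3Hh$, and every $f:\X\to[0,H]$ satisfies
\[
|\Lambda(w,f)|-\tfrac\eta2G(w,f)\le8Hh .
\]
\end{lem}

\begin{proof}
Let $a,b$ be the densities of $w\mu$ and $d^\ast$ with respect to a dominating measure $\nu$, and let $z=\sqrt a-\sqrt b$. Then
\[
a-b=2\sqrt b\,z+z^2=2\sqrt a\,z-z^2 .
\]
The first form and Cauchy--Schwarz give $\|w\mu-d^\ast\|_1\le2\sqrt H\,h+h^2\le3Hh$.

The flow equation of $d^\ast$ gives
\[
\Lambda(w,f)=\int(a-b)\,E_{s'\sim P^\ast(\cdot|x)}[\gamma\Delta f-f/H]\,\mathrm d\nu .
\]
The term $f/H$ contributes at most $3Hh$ in absolute value. By the second form of $a-b$ and the AM--GM inequality,
\[
|a-b|\,|\Delta f|\le\frac{\eta}{4H}\,a(\Delta f)^2+\Big(\frac{4H}\eta+H\Big)z^2 .
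\]
So the term $\gamma\Delta f$ contributes at most $\frac\eta2G(w,f)+5Hh^2/\eta\le\frac\eta2G(w,f)+5Hh$.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof for Theorem~\ref{thm:ope}]
Fix the part to be proved, and let $w$ be the weight that attains its minimum. This choice does not depend on the data. We drop the argument $w$ from $\eps,\eps^\pm,h,\xi,\zeta$, and distinguish two cases.
\begin{itemize}
\item \emph{Case 1:} $\xi=\eps$, or we are proving (b). Put $\eta_0=\zeta/H$ and $e^\pm=\eps^\pm$.
\item \emph{Case 2:} otherwise, so that $\xi=36Hh$. Put $\eta_0=\max\{h,\zeta/H\}$ and $e^\pm=8Hh$.
\end{itemize}

\emph{Reductions.} The left sides of (a), (b), (c) never exceed $\gamma H$, $\gamma H$, $H$ respectively. We may therefore assume $\eta_0\le1$ and, in (a), $2\xi\le H$.

It follows that $E[w]\le2H$. In (b) and (c) the mean is exactly $H$. In (a), Case 1 gives $E[w]=H-\Lambda(w,H)\le H+2\eps$, and Case 2 gives $E[w]\le H+3Hh$ by Lemma~\ref{lem:hell}. Since $\eta_0\ge n^{-1/2}$, there is $\eta\in\Gamma$ with $\eta_0\le\eta\le2\eta_0$.

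\emph{The good event.} Apply Lemma~\ref{lem:conc}(i) to each $f\in\F^\pm_w$ with the matching sign. Apply Lemma~\ref{lem:conc}(ii) to $wr'$, and to $((1-\bar\eta)w-v)_+$ for every $v\in\W$ and $\bar\eta\in\Gamma$. The total failure probability is at most $(4|\W||\Gamma|+2)e^{-\iota}\le\delta$. On the remaining event, using Lemma~\ref{lem:hell} in Case 2,
\begin{equation}\label{eq:M}
M^\pm(w)\le e^\pm+20H\eta .
\end{equation}

\emph{Part (a).} Let $g(x)=E_{s'\sim P^\ast(\cdot|x)}[r(s',\pi)]$. Then $K^\ast=\int g\,\mathrm dd^\ast\in[0,H]$ and $E[wr']=E[wg]$. By \eqref{eq:identity},
\begin{equation}\label{eq:bias}
-\eps^+\le E[wr']-K^\ast\le\eps^- .
\end{equation}
Truncation at $H$ moves a number toward $K^\ast$ without passing it. Thus
\[
-\eps^+-3H\eta\le k(w)-K^\ast\le\eps^-+3H\eta .
\]
In Case 1, \eqref{eq:sandwich} and \eqref{eq:M} give
\[
|\widehat K-K^\ast|\le\eps^++\eps^-+23H\eta\le2\eps+46\zeta .
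\]
In Case 2, Lemma~\ref{lem:hell} gives $|E[wr']-K^\ast|\le3Hh$, and in the same way
\[
|\widehat K-K^\ast|\le11Hh+23H\eta\le57Hh+46\zeta\le2\xi+46\zeta .
\]
Multiplying by $\gamma$ proves (a).

\emph{Part (b).} Here $w=w^P_\pi$ for some $P\in\M$, so $\eps^\pm=\eps$, $J(\pi,P)=E[wr]$ and $E[wr']\in[0,H]$. By \eqref{eq:sandwich} and \eqref{eq:M}, $|\widehat K-E[wr']|\le\eps+46\zeta$. Also, since $Hr$ takes values in $[0,H]$,
\[
\big|r_0+\gamma E[wr']-J(\pi,P)\big|=|\Lambda(w,r)|\le\eps/H=(1-\gamma)\eps .
\]
Together these give $|\widehat J-J(\pi,P)|\le\eps+46\gamma\zeta$. By the definition of $\widehat P$, the same bound holds for $|\widehat J-J(\pi,\widehat P)|$. Adding the Case 1 bound $|\widehat J-J(\pi,P^\ast)|\le2\gamma\eps+46\gamma\zeta$ proves (b).

\emph{Part (c).} Take $\bar\eta$ from \eqref{eq:pair} for the pair $(w,\widehat w)$. Both weights have mean $H$, so
\begin{align*}
\tfrac12E|w-\widehat w|=E(w-\widehat w)_+
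&\le E\big((1-\bar\eta)w-\widehat w\big)_++H\bar\eta\\
&\le M^-(w)+M^+(\widehat w)+3H\eta\\
&\le e^-+e^++43H\eta .
\end{align*}
The last step uses $M^+(\widehat w)\le M^+(w)$ and \eqref{eq:M}. It remains to add $\frac12\|w\mu-d^\ast\|_1$. In Case 1 this is at most $\eps$ by \eqref{eq:identity}, and the total is at most $3\eps+86\zeta$. In Case 2 it is at most $\frac32Hh$, and the total is at most $104Hh+86\zeta\le3\xi+86\zeta$.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:real}]
Since $\eps(w^{P^\ast}_\pi)=0$, the first bound is Theorem~\ref{thm:ope}(a). For any $P\in\M$,
\[
|J(\pi,\widehat P)-J(\pi,P^\ast)|\le|J(\pi,P)-\widehat J|+|\widehat J-J(\pi,P^\ast)|\le|J(\pi,P)-J(\pi,P^\ast)|+2|\widehat J-J(\pi,P^\ast)|,
\]
which gives the second.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
\emph{Construction.} Take a rational $\theta\in(0,\frac12]$, a number $\alpha\in(0,\theta/2]$, and an integer $m\ge50n^2$ for which $\theta m$ is an integer. There is one action. The states are an initial state $s_0$, two blocks $S_+,S_-$ of $m$ states each, and two absorbing states $z_+,z_-$. The reward is $1$ on $S_+\cup\{z_+\}$ and $0$ elsewhere. The distribution $\mu$ gives mass $\frac14$ to each of $s_0,z_+,z_-$ and mass $\frac1{8m}$ to each block state.

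For a sign $\sigma$, the model $P_\sigma$ moves from $s_0$ to a uniform state of $S_\sigma$ with probability $\frac12+\alpha$, and otherwise to a uniform state of $S_{-\sigma}$. From a state of $S_\tau$ it moves to $z_\tau$ with probability $1-\theta$, and otherwise to $z_{-\tau}$.

An environment is given by a sign $\sigma$ and subsets $T_\tau\subset S_\tau$ of size $\theta m$. States of $T_\tau$ move to $z_{-\tau}$, and the other states of $S_\tau$ move to $z_\tau$. The transition from $s_0$ is
\[
P^\ast(\cdot|s_0)=P_\sigma(\cdot|s_0)-\alpha\,\mathrm{Unif}(T_\sigma)+\alpha\,\mathrm{Unif}(T_{-\sigma}).
\]
Since $\alpha\le\theta/2$, each block state receives a probability in $[0,1/m]$. All density ratios are therefore at most $8H$.

\emph{Misspecification.} The occupancy of either model is uniform within each block. A uniform distribution on a block has the same image under $P_\sigma$ and under $P^\ast$. Only $s_0$ therefore contributes to the loss of $P_\sigma$, under either model's weight. By \eqref{eq:epsmodel},
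\[
\eps(w^{P_\sigma}_\pi)=\gamma H\alpha=:\eps_0 .
\]

\emph{Returns.} Under $P^\ast$ each block is entered with probability $\frac12$, and $z_\sigma$ is reached with probability
\[
(\tfrac12+\alpha)(1-\theta)+(\tfrac12-\alpha)\theta+\alpha=\tfrac12+2\alpha(1-\theta).
\]
Under $P_\tau$, the state $z_\tau$ is reached with probability $\frac12+\alpha(1-2\theta)$. Using $\gamma+\gamma^2H=\gamma H$, we get
\begin{equation}\label{eq:values}
J(\pi,P^\ast)=\tfrac{\gamma H}2+2\sigma\gamma(1-\theta)\eps_0,\qquad
J(\pi,P_\tau)=\tfrac{\gamma H}2+\tau(1-2\gamma\theta)\eps_0 .
\end{equation}
The set $(S_\sigma\setminus T_\sigma)\cup T_{-\sigma}\cup\{z_\sigma\}$ has occupancy $\gamma H(\frac12+2\alpha(1-\theta))$ under $P^\ast$. It has occupancy $\gamma H(\frac12-\alpha(1-2\theta))$ under $P_{-\sigma}$. Hence
\begin{equation}\label{eq:occ}
\tfrac12\|d^{P_{-\sigma}}_\pi-d^\ast\|_1\ge(3-4\theta)\eps_0 .
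\end{equation}

\emph{The sign cannot be learned.} Draw $\sigma,T_+,T_-$ uniformly and independently. Define the \emph{coarse record} of a dataset by replacing each block state with the name of its block. In one sample, the coarse transitions have probabilities
\[
s_0\to S_\tau:\ \tfrac18,\qquad S_\tau\to z_\tau:\ \tfrac{1-\theta}8,\qquad S_\tau\to z_{-\tau}:\ \tfrac\theta8,\qquad z_\tau\to z_\tau:\ \tfrac14 .
\]
So the coarse record has the same law in every environment.

Each sample contains at most one block state, and contains a given one with probability at most $1/m$. Some block state is thus repeated with probability at most $n^2/(2m)\le0.01$.

Given $\sigma$, the law of the dataset is invariant under permutations within each block. These permutations act transitively on the datasets that have a given coarse record and no repeats. Conditionally on the record and on having no repeats, the dataset is therefore uniform on that set.

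Consider the reference law that draws a coarse record and fills it with uniformly chosen distinct states. It does not depend on $\sigma$. By the last paragraph, for either $\sigma$ it can be coupled to agree with the data whenever there are no repeats. Any guess of $\sigma$ is consequently wrong with probability at least $0.49$ on average, and hence in some fixed environment.

\emph{Conclusion.} Choose $\theta\le\beta/4$ and $\alpha=\theta/2$, so that $\eps_0$ does not depend on $n$. For (a), guess $\sigma$ by the sign of $\widetilde J-\gamma H/2$. By \eqref{eq:values}, a wrong guess means an error of at least $2\gamma(1-\theta)\eps_0$. For (b), guess the index of $\widetilde P$. A wrong guess means a return error of $(1+2\gamma-4\gamma\theta)\eps_0$, and \eqref{eq:occ} applies.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:rates}]
(a) Use the construction above with $\theta=\frac12$ and $\alpha=h_0/4$. Let $w_\sigma$ equal $w^{P_\sigma}_\pi$ on the blocks, and equal the true ratio on $s_0,z_+,z_-$. The latter values depend on $\sigma$ but not on $T_\pm$.

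The measures $w_\sigma\mu$ and $d^\ast$ differ only on the $m$ states of $T_+\cup T_-$. On each of these they differ by $2\gamma\alpha/m$, and the first is at least $\gamma/(4m)$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$, we get $h(w_\sigma)^2\le16\gamma\alpha^2\le h_0^2$. By \eqref{eq:values}, a wrong guess of $\sigma$ costs at least $\gamma\eps_0=\gamma^2Hh_0/4$.

(b) Take an initial state $s_0$ and absorbing states $(j,\pm)$ for $1\le j\le\ell$. The reward is $1$ on the states $(j,+)$ and $0$ elsewhere. Let $\mu(s_0)=1/B$, with the remaining mass spread uniformly. Put $\alpha=\sqrt{B\ell/(8n)}\le\frac12$. For $\sigma\in\{\pm1\}^\ell$, let $P_\sigma$ move from $s_0$ to $(j,\pm)$ with probability $(1\pm\alpha\sigma_j)/(2\ell)$. Its ratio is $B$ at $s_0$. Elsewhere it is at most $\gamma H(1+\alpha)/(1-1/B)\le2H\le B$.

If two sign vectors differ in one coordinate, the KL divergence between their datasets is
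\[
\frac{n}{B\ell}\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{4n\alpha^2}{B\ell}=\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $\frac12$. For uniform $\sigma$, any guess of $\sigma_j$ is thus wrong with probability at least $\frac14$. The fraction of wrong guesses lies in $[0,1]$ and has mean at least $\frac14$. It is therefore at least $\frac18$ with probability at least $\frac17$.

Guess $\sigma_j$ by the sign of $\widetilde d(j,+)-\widetilde d(j,-)$. Each wrong guess contributes at least $\gamma H\alpha/\ell$ to $\|\widetilde d-d^\ast\|_1$. So $\frac12\|\widetilde d-d^\ast\|_1\ge\gamma H\alpha/16$ with probability at least $\frac17$. For $\ell=1$ the return is $\gamma H(1+\alpha\sigma_1)/2$, so a wrong guess costs at least $\gamma H\alpha/2$. Substituting $\alpha$ gives both claims.
\end{proof}

\section{OPO}

\subsection{Main Result}

\begin{proof}[Proof for Theorem~\ref{thm:opo}]
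Let $\eta_0=\sqrt{B\iota/n}$ and fix $\pi\in\Pi$. We show that with probability at least $1-\delta/|\Pi|$,
\begin{align}
\widehat K-K^\ast&\le2\eps_B(\pi)+46H\eta_0,\label{eq:pess}\\
K^\ast-\widehat K&\le2\eps_B(\pi)+46H\eta_0\quad\text{if $\pi$ is covered.}\label{eq:tight}
\end{align}
Both are trivial unless $\eta_0\le1$ and $2\eps_B(\pi)\le H$. Let $w$ attain $\eps_B(\pi)$, so that $E[w]\le H+\eps^-(w)\le2H$. Choose $\eta\in\Gamma\cap[\eta_0,2\eta_0]$.

The test $q^{\eta'}_{v,w}$ vanishes where $v\le w$, and in particular where $w=B$. So Lemma~\ref{lem:conc} and a union bound give, with the required probability,
\[
M^+(w)\le\eps^+_B(w)+20H\eta,\qquad M^-(w)\le\eps^-(w)+20H\eta,\qquad|E_n[wr']-E[wr']|\le3H\eta .
\]
The upper bounds in \eqref{eq:sandwich} and \eqref{eq:bias} now yield \eqref{eq:pess}.

If $\pi$ is covered, choose a version $w^\ast$ of its true ratio with values in $[0,B]$. The function $f=H\mathbf 1\{w^\ast>w\}$ vanishes on $\{w=B\}$, and $\Lambda(w^\ast,f)=0$. By \eqref{eq:hard},
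\[
K^\ast-E[wr']\le E(w^\ast-w)_+\le\Lambda(w,f)\le\eps^+_B(w).
\]
With the lower bound in \eqref{eq:sandwich}, this yields \eqref{eq:tight}.

Take a union bound over $\Pi$. The stated inequality follows from \eqref{eq:tight} for $\pi$, the relation $\widehat J(\pi)\le\widehat J(\widehat\pi)$, and \eqref{eq:pess} for $\widehat\pi$.

For optimality, give $s_0$ two actions. They lead into disjoint copies of the construction in Appendix~\ref{app:lower}, with signs $\sigma$ and $-\sigma$ and independent subsets. Let $\mu$ be the even mixture of the two data distributions, and let $B=16H$. Let $\Pi$ consist of the two deterministic choices at $s_0$, and let $\W_\pi$ contain the two model ratios for the copy that $\pi$ enters.

Both policies are covered and have $\eps_B\le\eps_0$. By \eqref{eq:values} their returns differ by $4\gamma(1-\theta)\eps_0$, and choosing the better one amounts to guessing $\sigma$. The coarse-record argument applies unchanged with four blocks. Every rule therefore chooses the worse policy with probability at least $0.49$ in some environment, and $\theta$ is arbitrarily small.
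\end{proof}

\subsection{Weights from Models}

\begin{proof}[Proof for Proposition~\ref{prop:clip}]
Let $d_0^\pi$ be the law of $x_0$, and let $P^\pi$ be the kernel on $\X$ induced by $P$ and $\pi$. The map
\[
\nu\mapsto(B\mu)\wedge(d_0^\pi+\gamma\nu P^\pi)
\]
is a $\gamma$-contraction in $\|\cdot\|_1$ on finite nonnegative measures. Let $\nu$ be its fixed point, and let $o=d_0^\pi+\gamma\nu P^\pi-\nu\ge0$ be the dropped flow.

Let $A$ be the positive set of a Hahn decomposition of $d_0^\pi+\gamma\nu P^\pi-B\mu$. Then $\nu=B\mu$ on $A$, and $o$ is carried by $A$. Define $w=w^{P,B}_\pi$ to be a version of $\mathrm d\nu/\mathrm d\mu$ that takes values in $[0,B]$ and equals $B$ on $A$. For $f:\X\to[0,H]$,
\[
\Lambda(w,f)=\int f\,\mathrm do-\gamma\Loss(w,f(\cdot,\pi),P).
\]
The integral is nonnegative, and it is zero when $f$ vanishes on $\{w=B\}$. Hence $\eps^-(w)$ and $\eps^+_B(w)$ are both at most $\gamma\sup_V|\Loss(w,V,P)|$.
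\end{proof}

\section{Scenarios \& Considerations}

We use the following case of the minimax theorem of \citet{fan}. Let $X$ be a convex set and $Y$ a compact convex subset of a normed space. If $F:X\times Y\to\mathbb R$ is affine in each argument and continuous in the second, then $\inf_X\max_YF=\max_Y\inf_XF$.

\begin{proof}[Proof for Proposition~\ref{prop:prior}]
Discard any empty $\K_j$. Write $(PV)(x)=E_{s'\sim P(\cdot|x)}[V(s')]$, and for a kernel $P'$ let
\[
R_{P'}(P,V)=J(\pi,P)-\gamma\int(PV-P'V)\,\mathrm dd^P_\pi .
\]
Thus $R_{P^\ast}(P,V)=J(\pi,P)-\gamma\Loss(w^P_\pi,V,P)$. Applying \eqref{eq:identity} in the environment $P'$ shows that $R_{P'}(P,V^{P'}_\pi)=J(\pi,P')$ for every $P\in\M$.

Fix $j$ and $P_1,P_2\in\M$. On $\K_j\times\V_j$, the function $R_{P'}(P_2,V)-R_{P'}(P_1,V)$ is affine in each argument and continuous in $V$. For each $P'$ it vanishes at $V=V^{P'}_\pi$. By the minimax theorem there is $V_{j,P_1,P_2}\in\V_j$ such that
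\begin{equation}\label{eq:fan}
R_{P'}(P_1,V_{j,P_1,P_2})\le R_{P'}(P_2,V_{j,P_1,P_2})\qquad\text{for all }P'\in\K_j .
\end{equation}
These functions depend on neither $P^\ast$ nor the data. Define
\[
J^-=\max_{P_1}\min_{j,P_2}R_{P^\ast}(P_1,V_{j,P_1,P_2}),\qquad
J^+=\min_{P_2}\max_{j,P_1}R_{P^\ast}(P_2,V_{j,P_1,P_2}).
\]
Using \eqref{eq:fan} for an index $j$ with $P^\ast\in\K_j$ gives $J^-\le J^+$. If $P$ attains $b$, then
\[
J(\pi,P)-b\le J^-\le J^+\le J(\pi,P)+b,\qquad|J(\pi,P^\ast)-J(\pi,P)|\le b .
\]
So the midpoint of $[J^-,J^+]$ is within $2b$ of $J(\pi,P^\ast)$. If every $\V_j$ is a singleton, then $V^{P^\ast}_\pi$ is among the tests for each pair. In that case $J^-\le J(\pi,P^\ast)\le J^+$, and the midpoint is within $b$.

The estimator is this midpoint with each $\Loss$ replaced by its sample average, projected onto $[r_0,r_0+\gamma H]$. If $B\iota>nH$, the claim is trivial. Otherwise, there are at most $2N|\M|^2$ averages, and their summands satisfy $|T|\le BH$ and $ET^2\le BH^3$. Apply \eqref{eq:bern} to $\pm T$ with $\lambda=\sqrt{\iota/(nBH^3)}$. With probability at least $1-\delta$, every average is within $2\sqrt{BH^3\iota/n}$ of its mean. The midpoint then moves by at most $\gamma$ times this amount.
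\end{proof}

\end{document}
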